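# A Short Proof and a Correction of the Convergence Theorem for Boosted Distance Metric Learning

Claude

*Autonomous unpublished manuscript*

**Abstract**—The boosting algorithm of Yang et al. learns a weighted Hamming distance from labeled pairs. Its main theorem states that each round multiplies the training objective by at most $1-\gamma_t$, where $\gamma_t$ is defined by eigenvalues of graph Laplacians. We show that the theorem is false as printed. Its proof assumes that the binary vector chosen in each round attains the value of its continuous relaxation. We give a short proof of a corrected bound that needs no such assumption. It contains the original conclusion, with the same algorithm and the same $\gamma_t$, whenever the binary vector attains a $1/\sqrt3$ fraction of the relaxed value. It also gives the one-round theorem of Yang et al. in full, with a constant three times as large. The argument replaces bound optimization by dropping one term from an exact product.

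**Index Terms**—Boosting, distance metric learning, convergence analysis, graph Laplacian.

## 1 Introduction

A retrieval system is useful only if the images it ranks near a query are relevant to that query. Yang et al. [1] proposed to learn a suitable distance by boosting. Their algorithm, BDM, adds one weighted binary feature per round, obtained by thresholding an eigenvector. This paper concerns its guarantee of convergence.

### 1.1 The Convergence Theorem

The main theorem of [1], Theorem 3.5, bounds the objective by a product of spectral factors. It rests on a one-round bound, Theorem 3.4, which is stated for binary vectors. The passage from one to the other treats the binary vector as though it were a maximum eigenvector. This step cannot be justified in general, and the conclusion already fails on four points.

We therefore do not prove the unconditional statement printed in [1]. We prove an unconditional corrected statement, and deduce the printed inequality under a premise weaker than the one its original proof uses.

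### 1.2 A Shorter Argument

The analysis in [1] splits each exponential by the arithmetic–geometric mean inequality, bounds the two pieces by convexity, and minimizes the resulting function by differentiation. None of these steps is needed. For a binary feature, each term of the objective is multiplied by exactly $(1-u)(1+v)$ with $u,v\ge0$, and it is enough to discard $-uv$. Substituting the weight used by the algorithm then leaves a polynomial identity.

Section 2 discusses earlier work. Section 3 states the corrected theorem, and Section 4 explains why a correction is necessary. The proofs, which use no result of [1], are in the appendices.

## 2 Related Work

Bounding an exponential loss by a product of per-round factors goes back to AdaBoost [2]. Schapire and Singer [3] and Freund et al. [4] evaluate such a factor exactly when the exponent takes three values, and our argument is a variant of that idea. Collins et al. [5] measure progress by a squared difference of square roots, as in (5) below. These analyses choose their own weights, whereas we must handle the particular weight used by BDM. The expression of the weighted sums as Laplacian forms, and the final eigenvalue estimates, are ideas of [1] that we retain.

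Other boosting methods for triplet constraints include BoostMetric [6], which uses rank-one matrices as weak learners and so has no rounding step, and column generation hashing [7]. It is well known in graph partitioning that thresholding an eigenvector can give a poor cut [8]. We are not aware of an earlier correction or alternative proof of the theorem of [1].

## 3 Convergence of the Boosting Framework

### 3.1 Preliminaries

The data points are the columns of $X=(\mathbf x_1,\dots,\mathbf x_n)$. Symmetric labels $y_{i,j}\in\{+1,-1,0\}$ mark pairs as similar, dissimilar, or unlabeled. No point is dissimilar to itself. We assume that some point has both a similar and a dissimilar partner, since the objective is otherwise identically zero.

Let $d_t$ be the distance before round $t=0,1,\dots$, with $d_0=0$. Following [1], and omitting $t$ where it is clear, define

$$\phi^\pm_{i,j}=I[y_{i,j}=\pm1]\,e^{\pm d_t(\mathbf x_i,\mathbf x_j)},\qquad \mu_i^\pm=\sum_j\phi^\pm_{i,j},\qquad S^\pm_{i,j}=\tfrac12\phi^\mp_{i,j}(\mu^\pm_i+\mu^\pm_j).$$

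The objective is

$$F_t=\sum_{i,j,k}\phi^-_{i,j}\phi^+_{i,k}>0.$$

The graph Laplacians $L^\pm=\operatorname{diag}(S^\pm\mathbf 1)-S^\pm$ satisfy the usual identity

$$\mathbf f^\top L^\pm\mathbf f=\tfrac12\sum_{i,j}S^\pm_{i,j}(f_i-f_j)^2.\tag{1}$$

We write $z_+=\max(0,z)$.

### 3.2 Optimization Algorithm

Round $t$ selects $\mathbf f\in\{-1,+1\}^n$. With $P=\mathbf f^\top L_t^+\mathbf f$ and $Q=\mathbf f^\top L_t^-\mathbf f$, the update is

$$d_{t+1}(\mathbf x_i,\mathbf x_j)=d_t(\mathbf x_i,\mathbf x_j)+\alpha(f_i-f_j)^2,\qquad \alpha=\tfrac1{16}\log(P/Q).\tag{2}$$

If $P\le Q$, we take $\alpha=0$, as in [1, Appendix C]. If $P>Q=0$, the formula gives an infinite weight, and we allow any finite $\alpha\ge1/2$.

BDM obtains $\mathbf f$ by thresholding $X^\top\mathbf u$, where $\mathbf u$ is a maximum eigenvector of $X(L_t^+-L_t^-)X^\top$. The threshold maximizes $\sqrt P-\sqrt Q$. The nonlinear version uses a kernel matrix in place of $X$. Our bounds hold for every rule for selecting $\mathbf f$.

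### 3.3 Convergence of the Objective Function

Set

$$\lambda_t=\lambda_{\max}(L_t^+-L_t^-),\qquad D_t=8\,\lambda_{\max}(S_t^++S_t^-)\big(\lambda_{\max}(L_t^+)+\lambda_{\max}(L_t^-)\big).$$

Here $\lambda_t\ge0$ because both Laplacians annihilate $\mathbf 1$, and $D_t>0$ because $S_t^+$ has a positive off-diagonal entry. Theorem 3.5 of [1] asserts that

$$F_{T+1}\le F_0\prod_{t=0}^T(1-\gamma_t),\qquad \gamma_t=\frac{\lambda_t^2}{D_t}.\tag{3}$$

The correction replaces $\lambda_t$ by the value that the selected vector attains,

$$\hat\lambda_t=\frac{\big(\mathbf f^\top(L_t^+-L_t^-)\mathbf f\big)_+}{\mathbf f^\top\mathbf f}=\frac{(P-Q)_+}{n}\le\lambda_t.\tag{4}$$

**Theorem 3.1.** *For any choice of binary vectors, every round of (2) satisfies*

$$F_t-F_{t+1}\ge\tfrac38\big(\sqrt P-\sqrt Q\big)_+^2,\tag{5}$$

*and for every $T\ge0$,*

$$F_{T+1}\le F_0\prod_{t=0}^T\Big(1-\frac{3\hat\lambda_t^2}{D_t}\Big).\tag{6}$$

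*In particular, (3) holds if $\hat\lambda_t\ge\lambda_t/\sqrt3$ for $t=0,\dots,T$.*

Appendix A contains the complete proof.

**Remark 1.** Equations (22) and (24) of [1] each omit a factor $n$. With these factors restored, the original argument yields (3) under the premise $\hat\lambda_t=\lambda_t$, which is what its equation (22) is used to assert. Under that premise, (6) gives (3) with $3\gamma_t$ in place of $\gamma_t$.

**Remark 2.** Theorem 3.4 of [1] states that, for every binary $\mathbf f$, the best weight decreases the objective by at least

$$\tfrac18\big(\sqrt P-\sqrt Q\big)_+^2\ \ge\ \frac{(P-Q)_+^2}{8n\big(\sqrt{\lambda_{\max}(L^+)}+\sqrt{\lambda_{\max}(L^-)}\big)^2}.$$

The displayed inequality is immediate from $P\le n\lambda_{\max}(L^+)$ and $Q\le n\lambda_{\max}(L^-)$. Thus (5) proves that theorem with no added premise and triples its constant.

## 4 Counterexamples to the Uncorrected Bound

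One might hope to keep (3) unconditional by assuming clean labels, reducing the constant, or using richer features. The next theorem addresses these possibilities in turn.

**Theorem 4.1.** *Inequality (3) fails in each of the following ways.*

1. *There are four points in two categories, with all distinct pairs labeled, on which linear BDM has $F_t=8$ and $\gamma_t=1/16$ for every $t$.*
2. *There are two-category data sets, with all distinct pairs labeled, on which $\gamma_0$ is arbitrarily large. Hence (3) fails at $T=0$ for every choice of feature and weight, even if $\gamma_0$ is multiplied by a fixed positive constant.*
3. *There is a data set with $X=I$ and $0<\gamma_0<1/8$ on which BDM violates (3) at $T=0$. Here the algorithm thresholds a maximum eigenvector of $L_0^+-L_0^-$ itself.*

The examples are verified in Appendix B. The second also refutes the claim in [1] that $\gamma_t$ always lies below $1/8$.

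## 5 Conclusion and Discussions

The convergence analysis of BDM requires only a product expansion, a polynomial identity, and Rayleigh quotient estimates. This route is shorter than bound optimization and guarantees three times the decrease. The rate must reflect the quality of the binary feature: the eigenvalues in (3) do not by themselves ensure that the algorithm makes any progress.

## Appendix A: Proof of Theorem 3.1

Fix a round. If $P\le Q$, then $F_{t+1}=F_t$ and $\hat\lambda_t=0$, so suppose that $P>Q$.

To each triple $(i,j,k)$ attach $w=\phi^-_{i,j}\phi^+_{i,k}$, $a=I[f_i\ne f_j]$, and $b=I[f_i\ne f_k]$. By definition, $S^+$ and $S^-$ are the symmetric parts of the matrices $\sum_k w$ and $\sum_j w$. Summing over all triples and using (1), we obtain

$$\sum wa=P/2,\qquad \sum wb=Q/2,\qquad \sum w=F_t=\mathbf 1^\top S^\pm\mathbf 1.$$

Let $r=e^{4\alpha}\ge1$. The update multiplies $w$ by

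$$r^{-a}r^{b}=\big(1-(1-r^{-1})a\big)\big(1+(r-1)b\big)\le1-(1-r^{-1})a+(r-1)b.$$

Therefore

$$F_t-F_{t+1}\ge\tfrac12\big[(1-r^{-1})P-(r-1)Q\big].$$

If $Q=0$, then $r\ge e^2>4$ and the right side is at least $3P/8$. Otherwise let $p=P^{1/4}$ and $q=Q^{1/4}$, so that $r=p/q$. The right side equals

$$\tfrac12(p-q)(p^3-q^3)=\tfrac38(p^2-q^2)^2+\tfrac18(p-q)^4.$$

This proves (5).

Since $\|\mathbf 1\|^2=\|\mathbf f\|^2=n$, we have

$$2F_t\le n\lambda_{\max}(S^++S^-),\qquad P+Q\le n\big(\lambda_{\max}(L^+)+\lambda_{\max}(L^-)\big).$$

Together with (5) and $(\sqrt P+\sqrt Q)^2\le2(P+Q)$, these give

$$0<\frac{F_{t+1}}{F_t}\le1-\frac{3(P-Q)^2}{8\cdot2F_t\,(P+Q)}\le1-\frac{3\hat\lambda_t^2}{D_t}.$$

Multiplying over $t$ proves (6). If $3\hat\lambda_t^2\ge\lambda_t^2$, the factor for round $t$ is at most $1-\gamma_t$, which proves the last assertion. ∎

## Appendix B: Proof of Theorem 4.1

Pairs not mentioned, including all pairs $(i,i)$, are unlabeled. By (1), $P$ and $Q$ are four times the weights of the edges cut by $\mathbf f$ in $S^+$ and $S^-$, respectively.

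**Part 1.** Take $\mathbf x_i=i\in\mathbb R$ for $i=1,\dots,4$, with categories $\{1,3\}$ and $\{2,4\}$. Then $\mu_i^+=1$, $\mu_i^-=2$, and $F_0=8$. The graph $S^+$ is the cycle $1,2,3,4$ with unit weights, and $S^-$ consists of the edges $\{1,3\}$ and $\{2,4\}$ with weight 2.

Each of $L^+$, $L^-$, and $S^++S^-$ has largest eigenvalue 4. The maximum eigenvector $(1,-1,1,-1)$ of $L^+$ lies in the kernel of $L^-$. Hence $\lambda_0=4$ and $\gamma_0=16/256=1/16$.

A threshold separates no point, one endpoint, or $\{1,2\}$ from $\{3,4\}$. These choices give $(P,Q)=(0,0)$, $(8,8)$, and $(8,16)$. In every case the distance is unchanged, so the same round repeats forever.

**Part 2.** Take the categories $\{0\}$ and $\{1,\dots,m\}$, with $m\ge2$ and arbitrary features. Then $\mu_0^+=0$, while $\mu_j^+=m-1$ and $\mu_j^-=1$ for $j\ge1$. Thus $S^+$ is a star with $m$ edges of weight $(m-1)/2$, and $S^-$ is the complete graph on its leaves with unit weights. It follows that

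$$\lambda_{\max}(L^+)=\frac{m^2-1}{2},\qquad\lambda_{\max}(L^-)=m,\qquad\lambda_{\max}(S^++S^-)\le\frac{m-1}{2}\sqrt m+(m-1).$$

The first two values sum to at most $(m+1)^2/2$, so $D_0\le2(m-1)(m+1)^2(\sqrt m+2)$. The maximum eigenvector $(m,-1,\dots,-1)$ of $L^+$ lies in the kernel of $L^-$, so $\lambda_0=(m^2-1)/2$. Therefore

$$\gamma_0\ge\frac{m-1}{8(\sqrt m+2)}\longrightarrow\infty.$$

Already for $m=100$ we have $\gamma_0\ge99/96$, and (3) would force $F_1<0$.

**Part 3.** Arrange five points in a cycle, with adjacent points similar and nonadjacent points dissimilar. Add 980 disjoint groups of three points. In each group, the first point is similar to the second and dissimilar to the third. Let $X=I$. The cycle contributes 20 to $F_0$ and each group contributes 1, so $F_0=1000$.

All the matrices are block diagonal. On a group, $S^+$ and $S^-$ each have one edge of weight $1/2$, so the matrices $L^\pm$, $L^+-L^-$, and $S^++S^-$ have no eigenvalue above 1 there.

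On the cycle, $S^+$ and $S^-$ are complementary five-cycles with edge weight 2. Thus $\lambda_{\max}(S^++S^-)=8$, and each Laplacian has nonzero eigenvalues $5\pm\sqrt5$. On the vectors of this block that sum to zero, $L^++L^-=10I$. Hence $\lambda_0=10-2(5-\sqrt5)=2\sqrt5$, and

$$\gamma_0=\frac{20}{128(5+\sqrt5)}\in\Big(\frac1{50},\frac18\Big).$$

Every maximum eigenvector of $L^+-L^-$ vanishes outside the cycle. The thresholded vector is therefore constant on the groups, and their contribution to the objective does not change. Whatever weight is used,

$$F_1\ge980>(1-\gamma_0)F_0.\qquad∎$$
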